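# LEARNING UNDER REPEATED SELECTION IS GOVERNED BY THE LITTLESTONE DIMENSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A classifier that is applied to the same person repeatedly controls which features are recorded, as well as which outcomes. A lender that closes a credit line, for instance, never sees the later statements on which it would have acted. We study this form of endogenous selection with i.i.d. individuals and $k$ decision stages. The learner must deploy one classifier from a class $\mathcal H$ on each of $T$ batches of size $n$. Although the data are i.i.d., the cost of selection is governed by the Littlestone dimension $L$. For every class of VC dimension $d$ and every $n\ge dT$, the agnostic minimax regret is $n\min\{L,k,T\}$, up to factors polylogarithmic in $d$, $k$ and $T$. The main step is a proper algorithm with regret $\widetilde O(Ln+\sqrt{LnT})$ at every batch size, in which the number of stages enters only through logarithms. A second, deterministic algorithm has regret $\widetilde O(kn+\sqrt{kdnT})$. Both bounds are optimal in the worst case up to logarithmic factors. The first is tight already at VC dimension one, and no deterministic learner attains it.

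## 1 INTRODUCTION

Many institutions decide about the same individual more than once. A credit line is reviewed every month, a job candidate passes through several interviews, and a user stays with a service until it gives a wrong answer. Once a decision ends the relationship, the rest of the individual's record is never produced. The institution then cannot tell how a different rule would have performed, or even what it would have decided at later stages.

Anonymous (2027) introduced a batch model for the case of a single decision. Their proper learner deploys one permissible classifier per batch, sees all features, and sees labels only for accepted individuals. They are chiefly interested in batches much larger than the number of rounds. They prove agnostic regret $O(n)+\widetilde O(d^{1/3}(nT)^{2/3})$ and show that a term linear in $n$ can be necessary. Their algorithms explore by favoring classifiers that accept much of an unlabeled sample. Under repeated selection no such sample exists, because the later features are themselves selected. We ask:

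*How many batches does selection cost a proper learner, and which property of the hypothesis class determines this number?*

With complete records, the VC dimension controls the problem and there is no term linear in $n$. We show that under selection the answer is given by the Littlestone dimension, which usually measures the difficulty of learning against an adversary.

**Main contributions.**

1. **A characterization for every class.** For $n\ge dT$, the minimax regret is $\widetilde\Theta(n\min\{L,k,T\})$, with no hidden dependence on $n$ (Corollary 1). At every batch size there is a dichotomy. If $L<\infty$, regret grows polylogarithmically with the number of stages. If $L=\infty$, it is at least $n\min\{k,T\}/32$.

2. **Proper exploration at any depth.** Our main theorem gives regret $\widetilde O(Ln+\sqrt{LnT})$ for arbitrary distributions and bounded losses (Theorem 2). The lower bound on the linear term needs only one noiseless individual, repeated throughout the data. The theorem says that a noisy population costs essentially no more batches, even though different individuals may be revealed by different classifiers. For classes of large Littlestone dimension we obtain $\widetilde O(kn+\sqrt{kdnT})$ (Theorem 3).

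3. **Matching lower bounds.** Both terms of both bounds are necessary, even when acceptance is always the decision that keeps an individual under observation. Deterministic learners can lose $k-1$ batches when $L=1$ (Theorem 1).

**Related work.** One stage with $n=1$ is apple tasting (Helmbold et al., 2000), whose adversarial version is studied through Littlestone-type dimensions by Raman et al. (2024). Multi-stage selection from a fixed observational dataset is studied by Jia et al. (2023). A well-known case of the Littlestone dimension governing an i.i.d. problem is private learning (Alon et al., 2022).

The closest work on repeated selection is by Čertík (2026), where a rule from a VC class is run on an i.i.d. record until its first mistake. That paper gives minimax guarantees for the number of runs and the number of rules played, in the worst case over classes of a given VC dimension. Theorems 1(ii) and 3 are regret counterparts of that worst-case theory, and we claim no priority for the worst-case dependence on $k$ and $d$. Our main contributions are Theorem 2 and the characterization for each individual class.

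Each individual induces a feedback graph on $\mathcal H$. For finite classes, treating a batch as one round of a feedback-graph algorithm (Alon et al., 2017) gives a bound that scales as $n\sqrt T$. Our bounds replace this multiplicative cost of batching by an additive one.

We use several existing ideas. Pooling deterministic policies as if they were one randomized policy appears in Strehl et al. (2010). Counterfactual counts appear in Xu and Zeevi (2020) and Anonymous (2027). The bias in our estimator is a form of implicit exploration (Neu, 2015). Policy elimination is due to Dudík et al. (2011), and Cohen et al. (2016) explore unknown graphs by sampling survivors at random. The online learner of Hanneke et al. (2021) supplies our sampling distributions. Our second algorithm grows a list of poorly covered policies, as does the Segment Cover algorithm of Li et al. (2026).

## 2 MODEL

Let $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ contain at least two classifiers. Write $d$ for its VC dimension and $L\ge d$ for its Littlestone dimension. The latter is the largest depth of a complete binary tree with nodes labeled by $\mathcal X$ in which every root-to-leaf path is followed by some $h\in\mathcal H$ (Littlestone, 1988).

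An *individual* is a tuple $z=(x_{1:k},s_{1:k},c_{0:k})$. Here $x_j\in\mathcal X$ is the feature at stage $j$. The *sign* $s_j\in\{0,1\}$ is the decision that keeps the individual under observation. The cost $c_j\in[0,1]$ is the total loss if exactly $j$ stages are passed. Define

$$\tau_h(z)=\max\{j\in\{0,\dots,k\}: h(x_i)=s_i\text{ for all }i\le j\},\qquad \ell(h,z)=c_{\tau_h(z)}.$$

Deploying $h$ reveals the record up to the point where it ends: the costs $c_0,\dots,c_{\tau_h(z)}$ and the pairs $(x_j,s_j)$ for $j\le\min\{\tau_h(z)+1,k\}$.

In lending, all signs equal $1$ and $c_j$ is the normalized net loss after $j$ renewals. We call instances with all signs equal to $1$ *one-sided*. For a user who leaves after a wrong answer, $s_j$ is the correct label.

In each round $t=0,\dots,T$, individuals $z_{t,1},\dots,z_{t,n}$ are drawn independently from an arbitrary unknown distribution $\mathcal D$. A *proper* learner deploys one $h_t\in\mathcal H$ on all of them, and $h_0\in\mathcal H$ is prescribed. The learner may randomize its choice and may inspect the first-stage features of the current batch. Our algorithms do not inspect them. The initialization-adjusted regret is

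$$\mathcal R_T=\sum_{t=1}^T\sum_{i=1}^n\ell(h_t,z_{t,i})-\inf_{h\in\mathcal H}\sum_{t=1}^T\sum_{i=1}^n\ell(h,z_{t,i}).$$

Let $R^*(\mathcal H,k,n,T)$ be the infimum over proper learners of $\sup_{\mathcal D}\mathbb E[\mathcal R_T]$.

The model of Anonymous (2027) is the case $k=1$, $s_1=1$, $c_0=c_{\rm fn}/(c_{\rm fp}+c_{\rm fn})$ and $c_1=1-y$. Their loss equals $(c_{\rm fp}+c_{\rm fn})\ell(h,z)-c_{\rm fn}(1-y)$, so the two regrets agree up to scaling.

We write $N=nT$, $\ell(h)=\mathbb E_{z\sim\mathcal D}\,\ell(h,z)$ and $\ell^*=\inf_h\ell(h)$. For a distribution $p$ on $\mathcal H$, let $\ell(p)=\mathbb E_{h\sim p}\,\ell(h)$. The letters $C$ and $c$ denote positive universal constants. We make the customary measurability assumptions.

## 3 THE COST OF REPEATED SELECTION

If complete records were always revealed, ERM would have regret $O(\sqrt{dN\ln(2k)})$, by the uniform convergence bound in Appendix A.2. The following costs are therefore due to selection.

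**Theorem 1 (Lower bounds).** *Let $n,T,k\ge1$.*

- *(i)* Every class pays for its Littlestone dimension. *For every $\mathcal H$ and $h_0$,*
$$R^*(\mathcal H,k,n,T)\ge \tfrac1{32}\,n\min\{L,k,T\}.$$

- *(ii)* Selection also raises the statistical term. *For $k\ge3$ and $d\ge1$, there is a finite class with VC dimension at most $d$ and Littlestone dimension at most $kd$ such that every proper learner has, on some one-sided instance,*
$$\mathbb E[\mathcal R_T]\ge c\min\{nT,\ kn+\sqrt{kdnT}\}.$$

- *(iii)* Deterministic learners pay for every stage. *There is a class with $L=1$ such that every deterministic proper learner has $\mathcal R_T\ge n\min\{T,k-1\}$ on some one-sided instance.*

- *(iv)* Individual lotteries do not remove the obstacle. *Suppose the learner may decide arbitrarily for each individual, but must decide stage $j$ before seeing $s_j$ and without feedback on other members of the current batch. For every $\mathcal H$, some instance forces*
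$$\mathbb E[\mathcal R_T]\ge\frac n2\min\left\{T,\left\lfloor\frac{\min\{L,k\}}{4\log_2(8n)}\right\rfloor\right\}.$$

Part (i) hides a random path of a Littlestone tree in a single individual. Each deployment uncovers only a constant number of new stages in expectation, however large the batch. Part (ii) divides the population into small groups, each of which must be followed through all stages before its value is known.

## 4 ALGORITHMS

Write $g\succeq_z h$ if $\tau_g(z)\ge\tau_h(z)$. After deploying $g$ on $z$, the learner can tell for every $h$ whether $g\succeq_z h$. When this holds, it also knows $\ell(h,z)$ and the set of all $g'$ with $g'\succeq_z h$.

For a list $S=(g_1,\dots,g_m)$, define

$$K_S(h,z)=|\{j:g_j\succeq_z h\}|,\qquad B_S(h)=\mathbb E_{z\sim\mathcal D}\frac1{1+K_S(h,z)}.$$

Thus $B_S(h)$ is small when many members of $S$ usually reveal $h$. If each $g_j$ is deployed on a fresh batch $z_{j,1},\dots,z_{j,n}$, the learner can compute

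$$\widehat\ell_S(h)=\frac1n\sum_{j=1}^m\sum_{i=1}^n\frac{\mathbb 1\{g_j\succeq_{z_{j,i}}h\}\,\ell(h,z_{j,i})}{1+K_S(h,z_{j,i})}.\tag{1}$$

Both algorithms below stop when the horizon is reached, and both have a bound of the form $A_1n+A_2T$. The final rates follow by *rescaling* the batches, either by holding a classifier for several rounds or by ignoring part of each batch (Lemma 2).

### 4.1 Random Rotation

Each individual orders $\mathcal H$ by $\tau_h(z)$. Whatever this order is, a random classifier from a distribution $p$ rarely ranks above most of $m$ other draws from $p$. Deploying $m$ such draws therefore evaluates a *typical* member of $p$ with error about $1/m+1/n$, regardless of $k$. Some classifiers may remain poorly covered, but (1) errs in their favor, so they are not wrongly discarded.

Fix a target loss $v$. We double $m$ repeatedly and discard classifiers whose estimates exceed $v$ by a small margin. While half of $p$ survives, the survivors have average loss at most about $v+1/m$. Each block of $m$ rounds then costs only $\widetilde O(1)$ batches relative to $v$. If half of $p$ is discarded, we treat this as one mistake of an online learner and ask it for a new $p$. The next lemma limits how often that can happen.

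Let $\mathcal V_M$ be the family of sets $V\subseteq\mathcal H$ for which membership of $h$ is determined by its values at some $M$ points of $\mathcal X$.

**Lemma 1 (Proposals).** *Suppose $L<\infty$. There are an integer $q\le CL\ln(2eM)$ and a deterministic procedure that, given $V_1,\dots,V_{i-1}\in\mathcal V_M$, proposes a finitely supported distribution $p_i$ on $\mathcal H$, with the following property. If the sets $V_1,V_2,\dots\in\mathcal V_M$ have a common element, then $p_i(V_i)<1/2$ for at most $q$ indices $i$.*

Take $M=knT$ and $a=\ln(4nT)$. The algorithm locates the unknown optimal loss by a search over $v$.

**Algorithm 1: Random Rotation**

1. Set $v_0=0$ and $\Delta=1$, and let $\bar p$ be the point mass on $h_0$.
2. Let $m^*$ be the least power of two with $m^*\ge200a/\Delta$. If $m^*>n$, deploy a draw from $\bar p$ in every remaining round.
3. Otherwise run Test$(v_0+\Delta/2,\,m^*)$. If it fails, set $v_0\leftarrow v_0+\Delta/4$. If it returns a distribution, replace $\bar p$ by that distribution.
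4. Set $\Delta\leftarrow3\Delta/4$ and go to step 2.

**Test$(v,m^*)$**

1. Reset the proposal procedure.
2. Run at most $q+1$ *epochs*, each as follows.
   - (a) Obtain the next proposal $p$ and set $V=\mathcal H$.
   - (b) For $m=1,2,4,\dots,m^*$, run one *block*. Draw a list $S$ of $m$ independent classifiers from $p(\cdot\mid V)$ and deploy each for one round. Set $V\leftarrow\{h\in V:\widehat\ell_S(h)\le v+a/n\}$. If $p(V)<1/2$, give $V$ to the proposal procedure and abandon the epoch.
   - (c) If the epoch was not abandoned, return $p(\cdot\mid V)$.
3. If all $q+1$ epochs were abandoned, fail.

Randomness is used only to choose the classifier for a round. Everyone in a batch is judged by the same deterministic member of $\mathcal H$.

**Theorem 2 (Littlestone classes).** *If $L<\infty$, then for all $k,n,T$ and every $\mathcal D$, Random Rotation with rescaled batches satisfies*

$$\mathbb E[\mathcal R_T]\le C\ln^4(4kT)\left(Ln+\sqrt{LnT}\right).$$

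Theorem 1(ii) with $d=1$ and $k=L\ge3$ shows that both terms are necessary, even at VC dimension one. Repeating the last stage extends this to every $k\ge L$.

### 4.2 Greedy Coverage

When $k$ is smaller than $L$, it is cheaper to cover all surviving classifiers. We cannot estimate $B_S$ from unlabeled data. Instead, we use each deployment to measure how much it reduces $B_S$. Let $Q=d\ln(4knT)$, and let $C_0\ge1$ be the constant in Lemma 5.

**Algorithm 2: Greedy Coverage**

1. Start with $V=\mathcal H$ and an empty list $S$.
2. For $\varepsilon=1,\frac12,\frac14,\dots$, as long as $\varepsilon\ge16C_0Q/n$, run one *phase*.
   - (a) Deploy each member of $S$ on a fresh batch and compute $\widehat\ell_S$. Let $\widehat B(h)$ be one minus the expression (1) with the loss replaced by $1$.
   - (b) Remove from $V$ every $h$ with $\widehat\ell_S(h)>\min_{g\in V}\widehat\ell_S(g)+2\varepsilon$.
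   - (c) While some $g\in V$ has $\widehat B(g)>3\varepsilon/8$, deploy such a $g$ on a fresh batch $z_1,\dots,z_n$. For every $h$, subtract
   $$\frac1n\sum_{i=1}^n\mathbb 1\{g\succeq_{z_i}h\}\left(\frac1{1+K_S(h,z_i)}-\frac1{2+K_S(h,z_i)}\right)$$
   from $\widehat B(h)$. Then append $g$ to $S$.
3. Deploy any member of $V$ in the remaining rounds.

**Theorem 3 (VC classes).** *If $d<\infty$, then for all $k,n,T$ and every $\mathcal D$, Greedy Coverage with rescaled batches is deterministic and satisfies*

$$\mathbb E[\mathcal R_T]\le C\ln^2(4dkT)\left(kn+\sqrt{kdnT}\right).$$

This matches Theorem 1(ii) up to logarithmic factors. At $k=1$ it also lowers the exponent of $nT$ in the agnostic bound of Anonymous (2027) from $2/3$ to $1/2$.

### 4.3 The Minimax Regret of Every Class

**Corollary 1.** *For every $\mathcal H$, $h_0$, $k$ and $T$, and every $n\ge dT$,*

$$\tfrac1{32}\,n\min\{L,k,T\}\ \le\ R^*(\mathcal H,k,n,T)\ \le\ C\ln^4(4dkT)\;n\min\{L,k,T\}.$$

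*Proof.* The lower bound is Theorem 1(i). If $n\ge dT$, then $\sqrt{LnT}\le Ln$ and $\sqrt{kdnT}\le kn$. Take the best of Theorem 2, Theorem 3 and the trivial bound $nT$. □

The lower bound for a general class uses both signs. Suppose every $x$ has a mirror point $\bar x$ with $h(\bar x)=1-h(x)$ for all $h$. Then a stage $(x,0)$ can be replaced by $(\bar x,1)$, and the corollary holds for one-sided instances alone. Half-open semicircles on the unit circle are an example, with $d=2$ and $L=\infty$. Thus even linear rules in the plane can lose $\Omega(\min\{k,T\})$ batches in the lending model.

## 5 CONCLUSION

When a classifier decides how much of each record is observed, proper learning with large batches costs $\widetilde\Theta(\min\{L,k,T\})$ batches. Finite Littlestone dimension is exactly what prevents this cost from growing linearly with the number of stages.

Several questions remain. For $n<dT$, our bounds are tight in the worst case, but we do not determine the regret of each individual class. We also do not characterize one-sided instances for classes without mirror points. The logarithmic factors are not optimized, and we make no claim of computational efficiency.

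## 6 AI USE STATEMENT

The results and text of this paper were produced by an AI system. The proofs have not been independently reviewed or formally verified.

## A PROOFS

### A.1 Proofs for Section 3

In parts (i), (ii) and (iv) we draw the instance at random. A lower bound on the average regret then holds for at least one fixed instance.

*Proof of Theorem 1, parts (i) and (iv).* Let $r=\min\{L,k\}$ and fix a shattered tree of depth $r$. Draw $s_1,\dots,s_r$ uniformly, and let $x_j$ be the node reached by $s_1,\dots,s_{j-1}$. Repeat stage $r$ to obtain $k$ stages, and set $c_j=\mathbb 1\{j<k\}$. Let $\mathcal D$ be the point mass on this individual. Some classifier has zero loss.

Let $\lambda_t$ be the number of signs among $s_1,\dots,s_r$ revealed before round $t$, so $\lambda_0=0$. Given the history, the remaining signs are independent and uniform. To reveal at least $j$ new signs, a classifier must match $j-1$ of them, which has probability at most $2^{-(j-1)}$. Hence $\mathbb E[\lambda_{t+1}]\le2(t+1)$.

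Zero loss in round $t\ge1$ requires $\lambda_{t+1}=r$, so by Markov's inequality it has probability at most $4t/r$. Every round $1\le t\le r/8$ therefore has expected loss at least $n/2$. If $r\ge8$, then $\lfloor r/8\rfloor\ge r/16$, which proves (i).

If $r<8$, choose a point $x$ on which two classifiers disagree, and let every stage be $(x,1-h_0(x))$. Set $c_0=1/2$, and let $c_1=\dots=c_k$ be one fair bit, fixed for the whole instance. Round $0$ does not reveal this bit. In round $1$, the learner has expected loss $n/2$ and the best classifier has expected loss $n/4$. Later rounds contribute nonnegative regret, and $n/4\ge nr/32$.

For (iv), use the tree instance. A union bound over the batch shows that at least $j$ new signs are revealed with probability at most $\min\{1,n2^{-(j-1)}\}$. These numbers sum to at most $\log_2(8n)$. So the probability that anyone has zero loss in round $t\ge1$ is at most $2t\log_2(8n)/r$. This is at most $1/2$ for $t\le r/(4\log_2(8n))$. □

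*Proof of Theorem 1, part (ii).* Put $r=k-1$ and

$$G=\left\lceil\min\left\{\frac{8T}{k-2},\ \sqrt{\frac{8N}{(k-2)d}}\right\}\right\rceil.$$

Let $\mathbb F$ be a finite field with $2rn(T+1)/|\mathbb F|\le\delta$, where $\delta=1/(8G)$.

**The class.** The domain consists of a point $\bot$ and, for each *level* $j\in[r]$, the tuples

$$(i,w,u,y)\in[G]\times(\mathbb F^d)^{j-1}\times\mathbb F^d\times\mathbb F.$$

There is a classifier $h_{i',\vartheta}$ for each $i'\in[G]$ and $\vartheta\in(\mathbb F^d)^r$. It accepts $\bot$. It accepts a tuple of level $j$ exactly when $i=i'$, $w=\vartheta_{<j}$ and $\langle u,\vartheta_j\rangle=y$.

A shattered set excludes $\bot$ and is accepted in full by some classifier. Its points must have the same level, since otherwise accepting a deeper one would force accepting a shallower one. They thus share $i$ and $w$, and they form a consistent linear system in $\mathbb F^d$. Among more than $d$ such equations, one follows from the others. Hence the VC dimension is at most $d$.

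To bound $L$, consider the online learner that predicts $1$ only if every classifier consistent with the past positive examples does so. It errs only on positive examples. Its first mistake fixes $i'$. The consistent values of $\vartheta$ then form an affine space, whose dimension drops with each further mistake. Since $L$ is at most any mistake bound, $L\le rd+1\le kd$.

**The instance.** Draw independent uniform vectors $\theta_{i,j}\in\mathbb F^d$ and an independent uniform $I\in[G]$. An individual has a uniform *group* $i$ and independent uniform $u_1,\dots,u_r\in\mathbb F^d$. Its features are $\bot$ followed by

$$(i,\ \theta_{i,<j},\ u_j,\ \langle u_j,\theta_{i,j}\rangle),\qquad j=1,\dots,r.$$

All signs and costs equal $1$, except that $c_k=0$ in group $I$. The classifier $h_{I,\theta_I}$ has zero loss on $N/G$ individuals in expectation.

Call $(i,j)$ *open* once at least $d$ features of group $i$ and level $j$ have been revealed in completed rounds. Call a group open if all its levels are open. A run is *lucky* if some individual passes a level that is not open in its round.

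Consider a history that is not yet lucky and a level $(i,j)$ that is not open. No deeper feature of group $i$ has been seen, so the history constrains $\theta_{i,j}$ only through fewer than $d$ linear equations. Its conditional law is uniform on an affine space of positive dimension. The deployed $\vartheta_j$ therefore equals $\theta_{i,j}$ with probability at most $1/|\mathbb F|$. If they differ, a fresh $u_j$ is orthogonal to their difference with probability $1/|\mathbb F|$. A union bound over individuals and levels gives $\Pr(\text{lucky})\le\delta$.

**Few groups become open.** Couple the run with a *null run* in which all costs equal $1$ and all other randomness is the same. The null run is independent of $I$, and it too is lucky with probability at most $\delta$. Let $U$ be its set of open groups at the end.

Suppose the null run is not lucky. Only individuals whose group matches that of the deployed classifier reveal features of level at least $2$. Each reveals a feature of at most one level that is not open, namely the first such level in its group. This has two consequences.

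- At most one level $j\ge2$ opens per round, so $(k-2)|U|\le T+1\le2T$.
- The number of matched individuals is at least $(k-2)d\,|U|$.

The expected number of matched individuals is $n(T+1)/G\le2N/G$. By the choice of $G$, one of the two inequalities gives $\mathbb E[|U|\,\mathbb 1\{\text{not lucky}\}]\le G/4$.

If the null run is not lucky and $I\notin U$, nobody in group $I$ passes all stages, and the two runs coincide. So group $I$ ever becomes open in the real run with probability at most $1/4+\delta\le3/8$.

Outside lucky runs, zero loss requires an individual of group $I$ arriving after that group has opened. Whether it has opened is determined before the batch is drawn. The learner's expected number of zero losses is thus at most $\frac38N/G+\delta N=N/(2G)$. Therefore

$$\mathbb E[\mathcal R_T]\ge\frac N{2G}\ge c\min\{N,\ kn+\sqrt{kdN}\}.\qquad\square$$

*Proof of Theorem 1, part (iii).* Let $\mathcal X=[k+1]$ and $g_i(x)=\mathbb 1\{x\ne i\}$. This class has $L=1$. Use a single individual with distinct features, all signs equal to $1$, and $c_j=\mathbb 1\{j<k\}$.

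Simulate the learner. For $j\le k$, define $x_j$ as the index of the $j$th distinct classifier it deploys, counting $h_0$. The feedback to that classifier involves only $x_1,\dots,x_j$, so the definition is consistent. Fill any undefined positions with unused indices.

Every classifier deployed in rounds $0,\dots,k-1$ has loss $1$. The classifier whose index is absent from $x_{1:k}$ has loss $0$. □

### A.2 Preliminaries for Section 4

Our algorithms choose $h_t$ before seeing batch $t$. We analyze

$$\overline{\mathcal R}=n\sum_{t=1}^T\mathbb E[\ell(h_t)-\ell^*].$$

We will use twice that, for positive integers $D,M,b$,

$$2^D\le\sum_{i\le b}\binom{DM}{i}\quad\Longrightarrow\quad D\le2b\log_2(2eM).\tag{2}$$

This is clear if $D<b$. Otherwise the sum is at most $(eDM/b)^b$. Then $y=D/b$ satisfies $y\le\log_2(eM)+\log_2y\le\log_2(eM)+y/2+1$, which gives (2).

The losses of $h$ on $D$ individuals are determined by its values at $Dk$ points. By Sauer's lemma and (2), the loss class has pseudo-dimension at most $2d\log_2(2ek)$. Lemma 8(c) yields

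$$\mathbb E[\mathcal R_T]\le\overline{\mathcal R}+C\sqrt{dN\ln(2k)}.\tag{3}$$

**Lemma 2 (Rescaling).** *Fix $T$, an integer $b\ge1$, and $A_1,A_2\ge1$. Suppose that, whenever $n'T'\le2bT^2$, a learner with batch size $n'$ and horizon $T'$ achieves $\overline{\mathcal R}\le A_1n'+A_2T'$. Then for every $n$ it yields a learner with batch size $n$ and horizon $T$ such that*

$$\overline{\mathcal R}\le(A_1+A_2/b)\,n+3\sqrt{A_1A_2nT}.$$

*The conversion preserves properness and determinism.*

*Proof.* If $n>bT$, use the feedback of only $bT$ individuals per batch. Then $\overline{\mathcal R}\le\frac n{bT}(A_1bT+A_2T)$.

If $n\le bT$, let $\rho=\sqrt{A_2T/(A_1n)}$. When $\rho>T$, the claimed bound exceeds $nT$. Otherwise hold each classifier for $\lceil\rho\rceil$ rounds. This gives $n'=n\lceil\rho\rceil$ and $T'=\lceil T/\lceil\rho\rceil\rceil\le2T/\lceil\rho\rceil$, so $n'T'\le2bT^2$. Cutting the last merged round short cannot increase $\overline{\mathcal R}$. Hence $\overline{\mathcal R}\le A_1n(\rho+1)+2A_2T/\rho=A_1n+3\sqrt{A_1A_2nT}$. □

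**Lemma 3 (The estimator).** *Fix $S$ and $h$, and let*

$$f_j(z)=\frac{\mathbb 1\{g_j\succeq_zh\}\,\ell(h,z)}{1+K_S(h,z)}.$$

*Then*

$$\ell(h)-B_S(h)\le\sum_j\mathbb Ef_j\le\ell(h),\qquad\sum_j\mathbb Ef_j^2\le B_S(h),\tag{4}$$

$$\mathbb E\,e^{n(\widehat\ell_S(h)-\ell(h))}\le1,\qquad\mathbb E\,e^{n(\ell(h)-2B_S(h)-\widehat\ell_S(h))}\le1.\tag{5}$$

*Proof.* Fix $z$ and write $K=K_S(h,z)$. Exactly $K$ of the indicators equal $1$. So $\sum_jf_j(z)=\ell(h,z)K/(1+K)$ and $\sum_jf_j(z)^2\le1/(1+K)$, which gives (4).

If the $j$th indicator equals $1$, then $K\ge1$ and

$$e^{f_j(z)}-1\le\frac{f_j(z)}{1-f_j(z)}\le\frac{\ell(h,z)}K.$$

Thus $\sum_j(\mathbb Ee^{f_j}-1)\le\ell(h)$. By independence, $\mathbb Ee^{n\widehat\ell_S(h)}=\prod_j(\mathbb Ee^{f_j})^n\le e^{n\ell(h)}$.

Similarly, $e^{-f}\le1-f+f^2$ and (4) give $\mathbb Ee^{-n\widehat\ell_S(h)}\le e^{-n(\ell(h)-2B_S(h))}$. □

### A.3 Proofs for Section 4.1

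The key lemma involves neither the number of stages nor the complexity of $\mathcal H$. Write $[y]_+=\max\{y,0\}$.

**Lemma 4 (A random list evaluates a typical classifier).** *Let $p$ be finitely supported, $1\le m\le n$, and $a\ge\max\{1,\ln m\}$. Draw $S\sim p^m$ and deploy it on fresh batches. With probability at least $1-(m+2)e^{-a}$,*

$$\mathbb E_{h\sim p}\big[\ell(h)-\widehat\ell_S(h)\big]_+\le\frac{23a}m.\tag{6}$$

*Proof.* Let $\pi(h,z)=p\{g:g\succeq_zh\}$. For every $z$ and $u\in[0,1]$,

$$p\{h:\pi(h,z)\le u\}\le u.\tag{7}$$

Indeed, if this set is nonempty, let $h'$ be a member with the smallest value of $\tau_{h'}(z)$. The set is contained in $\{g:g\succeq_zh'\}$, which has mass $\pi(h',z)\le u$.

For fixed $(h,z)$, the count $K_S(h,z)$ is binomial with mean $m\pi(h,z)$. Call the pair *deficient* if $m\pi(h,z)>8a$ and $K_S(h,z)<m\pi(h,z)/2$. By the Chernoff bound, this has probability at most $e^{-a}$. By Markov's inequality, the deficient pairs have $(p\times\mathcal D)$-mass at most $1/m$, except with probability $me^{-a}$.

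Every other pair satisfies $1/(1+K_S(h,z))\le\psi(\pi(h,z))$, where $\psi(u)=1$ for $u\le8a/m$ and $\psi(u)=2/(mu)$ otherwise. The function $\psi$ is nonincreasing, so (7) gives

$$\mathbb E_{h\sim p}B_S(h)\le\frac1m+\int_0^1\psi(u)\,du\le\frac{1+8a+2\ln m}m\le\frac{11a}m.$$

Next let $W=\mathbb E_{h\sim p}[\ell(h)-2B_S(h)-\widehat\ell_S(h)]_+$. Jensen's inequality, the bound $e^{[y]_+}\le1+e^y$, and (5) give $\mathbb E[e^{nW}\mid S]\le2$. So $W\le a/n$, except with probability $2e^{-a}$.

When both bounds hold, the left side of (6) is at most $22a/m+a/n\le23a/m$. □

*Proof of Lemma 1.* Regard each $h\in\mathcal H$ as the binary function $V\mapsto\mathbb 1\{h\in V\}$ on the domain $\mathcal V_M$. We first bound the Littlestone dimension of this class.

Suppose it shatters a tree of depth $D$. Replace the root $V$ by a tree of depth $M$ that queries the points determining $V$. Each realizable outcome determines membership in $V$, and so selects one of the two original subtrees. Attach that subtree, expanded recursively in the same way. Unrealizable outcomes may be given either subtree.

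The result is an $\mathcal X$-labeled tree of depth $DM$. The $2^D$ classifiers witnessing the original shattering follow distinct paths in it. By Lemma 7 and (2), $D\le2L\log_2(2eM)$.

Run the learner of Lemma 6 for this class on the examples $(V_i,1)$. Let $p_i$ be the uniform distribution on the list that votes at step $i$. If the preceding examples are not realizable, choose $p_i$ arbitrarily.

When the $V_i$ have a common element, the whole sequence is realizable. Each index with $p_i(V_i)<1/2$ is then a mistake of the majority vote, and there are at most $CL\ln(2eM)$ mistakes. □

*Proof of Theorem 2.* We first analyze Algorithm 1 without rescaling. Fix $h^\star$ with $\ell(h^\star)\le\ell^*+1/n$.

**A good event.** Let $\mathcal E$ be the event that every completed block satisfies (6) for its sampling distribution and also satisfies

$$\widehat\ell_S(h^\star)\le\ell(h^\star)+a/n.\tag{8}$$

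The length $m$ of a block and its sampling distribution are determined before it starts. By Lemma 4 and (5), its conditional failure probability is at most $(m+3)e^{-a}\le4me^{-a}$. The completed blocks have total length at most $T$, so $\Pr(\mathcal E^c)\le4Te^{-a}=1/n$. We work on $\mathcal E$ in the next three steps.

**Correctness of Test.** Suppose a block of length $m$ shrinks $V$ to $V'$ with $p(V')\ge1/2$. Then $p(\cdot\mid V')\le2p(\cdot\mid V)$ pointwise. Every $h\in V'$ satisfies $\ell(h)\le v+a/n+[\ell(h)-\widehat\ell_S(h)]_+$. By (6) and $m\le n$,

$$\ell\big(p(\cdot\mid V')\big)\le v+\frac an+\frac{46a}m\le v+\frac{50a}m.\tag{9}$$

In particular, a returned distribution has loss at most $v+50a/m^*$.

Now suppose the test fails. Each set given to the proposal procedure lies in $\mathcal V_{knT}$, because (1) depends on $h$ only through its values on revealed features. There are $q+1$ such sets, each with $p_i(V_i)<1/2$. By Lemma 1 they have no common element. So some block discarded $h^\star$, and (8) gives $\ell(h^\star)>v$.

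**The search.** We claim that at every visit to step 2,

$$v_0\le\ell(h^\star),\qquad\ell(\bar p)\le v_0+\Delta.\tag{10}$$

This holds initially. After a failed test, $\ell(h^\star)>v_0+\Delta/2$, so increasing $v_0$ by $\Delta/4$ preserves the first inequality. The updates leave $v_0+\Delta$ unchanged, which preserves the second. After a successful test, the new $\bar p$ has loss at most $v_0+\Delta/2+50a/m^*\le v_0+3\Delta/4$. This proves (10).

**The cost.** Let $\mu_t$ be the distribution from which $h_t$ is drawn. Consider a block of length $m\ge2$, possibly cut short by the horizon. It follows a block of length $m/2$ to which (9) applies. Since $m\le m^*<400a/\Delta$, each of its rounds satisfies

$$\ell(\mu_t)-\ell(h^\star)\le\frac\Delta2+\frac{100a}m\le\frac{300a}m.$$

The block therefore contributes at most $300a$ to $\sum_t(\ell(\mu_t)-\ell(h^\star))$. The same is trivially true for $m=1$.

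Tests are run only while $\Delta\ge200a/n$, so there are at most $Ca$ tests. Each has at most $q+1$ epochs, and each epoch has at most $1+\log_2n\le Ca$ blocks. After the search ends, $\Delta<400a/n$. By (10), each remaining round contributes at most $400a/n$. Thus, on $\mathcal E$,

$$\sum_{t=1}^T\big(\ell(\mu_t)-\ell(h^\star)\big)\le C(q+1)a^3+\frac{400aT}n.$$

**Conclusion.** We have $\mathbb E\,\ell(h_t)=\mathbb E\,\ell(\mu_t)$. The event $\mathcal E^c$ and the choice of $h^\star$ each add at most $T$ to $\overline{\mathcal R}$. Hence

$$\overline{\mathcal R}\le CL\ln(2eknT)\ln^3(4nT)\,n+C\ln(4nT)\,T.$$

Let $\Lambda=\ln(4kT)$. Apply Lemma 2 with $b=1$, $A_1=CL\Lambda^4$ and $A_2=C\Lambda$. The additional term in (3) is absorbed because $d\le L$. □

### A.4 Proofs for Section 4.2

The following lemma adapts the covering argument in Lemma 1 of Anonymous (2027). The symbol $\mathbb E_z$ integrates over a fresh individual with the history held fixed.

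**Lemma 5 (Uniform concentration).** *There is a universal $C_0\ge1$ with the following property. Let $f_t(h,z)=F_t(\tau_h(z),z)\in[0,1]$, where $F_t$ is determined before batch $t$. With probability at least $1-N^{-2}$, for all $h\in\mathcal H$ and $t\le T$,*

$$\left|\sum_{j=1}^t\left(\frac1n\sum_{i=1}^nf_j(h,z_{j,i})-\mathbb E_zf_j(h,z)\right)\right|\le\frac1{32}\sum_{j=1}^t\mathbb E_zf_j(h,z)^2+\frac{C_0Q}n.$$

*Proof.* Apply Lemma 8(a), with radius $1/(kN)$, to the average of the laws of $x_1,\dots,x_k$. This gives a fixed set $\mathcal C\subseteq\mathcal H$ with $\ln|\mathcal C|\le CQ$ such that every $h$ has some $g\in\mathcal C$ with $\mathcal D(\tau_h\ne\tau_g)\le1/N$.

The sets $\{z:\tau_h(z)\ne\tau_g(z)\}$ have at most $(2kN+1)^{2d}$ traces on $2N$ individuals. By Lemma 8(b), except with probability $N^{-2}/2$, every such set of mass at most $1/N$ contains at most $CQ$ of the $N$ sampled individuals.

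Let $\eta=1/32$. Any random variable $f\in[0,1]$ satisfies $\mathbb Ee^{\pm\eta(f-\mathbb Ef)}\le e^{\eta^2\mathbb Ef^2}$. So, for each $g\in\mathcal C$ and each choice of sign,

$$\exp\left(\pm\eta\sum_{j\le t}\sum_i\big(f_j(g,z_{j,i})-\mathbb E_zf_j(g,z)\big)-\eta^2n\sum_{j\le t}\mathbb E_zf_j(g,z)^2\right)$$

is a supermartingale in $t$. Lemma 9 and a union bound prove the claim on $\mathcal C$, except with probability $N^{-2}/2$.

Replacing $g$ by $h$ changes the normalized empirical sum by at most $CQ/n$. It changes each sum of expectations by at most $T/N=1/n$. Enlarging $C_0$ completes the proof. □

*Proof of Theorem 3.* We first analyze Algorithm 2 without rescaling. There are at most $\log_2n$ phases. For each phase, apply Lemma 5 to two sequences: the summands of $\widehat\ell_S$ in step (a), and the summands subtracted in forming $\widehat B$ in steps (a) and (c). Set each sequence to zero in all other rounds.

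The failure of any of these bounds contributes at most $2N\cdot N^{-2}\log_2n\le2$ to $\overline{\mathcal R}$. Assume that all of them hold. Fix $h^\star$ with $\ell(h^\star)\le\ell^*+1/n$.

We show by induction that each phase starts with $h^\star\in V$ and with $B_S(h)\le\varepsilon$ for all $h\in V$. This is true for $\varepsilon=1$. Let $S_0$ be the list at the start of a phase.

**Elimination.** For $h\in V$, Lemma 5 and (4) bound the deviation of $\widehat\ell_{S_0}(h)$ from its mean by $\varepsilon/32+\varepsilon/16\le\varepsilon/8$. Hence

$$\ell(h)-\tfrac98\varepsilon\le\widehat\ell_{S_0}(h)\le\ell(h)+\tfrac18\varepsilon.$$

Since $1/n\le\varepsilon/16$, step (b) keeps $h^\star$. Comparing with $h^\star$, every survivor satisfies

$$\ell(h)-\ell^*\le\left(\tfrac98+2+\tfrac18+\tfrac1{16}\right)\varepsilon\le4\varepsilon.\tag{11}$$

**Coverage.** In step (a), the means of the terms subtracted in forming $\widehat B(h)$ sum to $1-B_{S_0}(h)$. Their second moments sum to at most $B_{S_0}(h)$.

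In step (c), the means telescope to $B_{S_0}(h)-B_S(h)$, where $S$ is the current list. These terms lie in $[0,1]$, so their second moments also sum to at most $B_{S_0}(h)$. By Lemma 5, throughout step (c),

$$|\widehat B(h)-B_S(h)|\le\frac{2\varepsilon}{32}+\frac\varepsilon{16}=\frac\varepsilon8\qquad\text{for all }h\in V.$$

When the loop ends, $B_S(h)\le\varepsilon/2$ on $V$. This completes the induction.

**The cost.** Each appended $g$ has $B_S(g)>\varepsilon/4$ just before it is appended. By (11), $\ell(g)-\ell^*\le16B_S(g)$ at that moment.

Fix $z$ and $j\in\{0,\dots,k\}$. The $i$th appended classifier with $\tau_g(z)=j$ has $K_S(g,z)\ge i-1$ just before it is appended. Summing $1/i$ over $i\le T$ and over $j$, and then averaging over $z$, shows that the final list satisfies

$$\sum_{g\in S}\big(\ell(g)-\ell^*\big)\le16(k+1)(1+\ln T).$$

Each phase deploys each entry of the final list at most once.

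If step 3 is reached, the last phase had $\varepsilon<32C_0Q/n$. By (11), each remaining round has excess loss at most $128C_0Q/n$. This bound is trivial if no phase was run. Altogether,

$$\overline{\mathcal R}\le16(k+1)(1+\ln T)(\log_2n)\,n+128C_0QT+2.$$

Let $\Lambda=\ln(4dkT)$. Apply Lemma 2 with $b=d$, $A_1=Ck\Lambda^2$ and $A_2=Cd\Lambda$, and then use (3). □

## B BACKGROUND TECHNICAL LEMMAS

The following published results are used above.

**Lemma 6 (Majority-vote learning; Hanneke et al., 2021, Main Result II).** *Every binary class of finite Littlestone dimension $L'$ has a deterministic online learner that makes at most $CL'$ mistakes on every realizable sequence. Before seeing each instance, this learner selects a finite list of members of the class. It predicts by their majority vote, with ties resolved as $1$.*

**Lemma 7 (Sauer's lemma and its tree version; for the latter see Ben-David et al., 2009).** *A class of VC dimension $d$ realizes at most $\sum_{i\le d}\binom mi$ labelings of $m$ points. A class of Littlestone dimension $L$ follows at most $\sum_{i\le L}\binom mi$ root-to-leaf paths in any $\mathcal X$-labeled binary tree of depth $m$.*

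**Lemma 8 (Covering and uniform convergence).**

- *(a) (Haussler, 1995.) For every distribution on $\mathcal X$ and $\epsilon\in(0,1]$, a class of VC dimension $d\ge1$ has a subset of size at most $(C/\epsilon)^d$ that approximates every member within disagreement probability $\epsilon$.*
- *(b) (Anthony and Shawe-Taylor, 1993.) Let a family of sets have growth function $\Pi$. With probability at least $1-\delta$ over $N$ independent draws from $\mathcal D$, every set $A$ in the family contains at most $2N\mathcal D(A)+C\ln(2\Pi(2N)/\delta)$ sample points.*
- *(c) (Li et al., 2001.) For a class of $[0,1]$-valued functions of pseudo-dimension at most $P$, with $P\ge1$, the expected largest deviation between the mean and the empirical mean on $N$ independent draws is at most $C\sqrt{P/N}$.*

**Lemma 9 (Ville, 1939).** *A nonnegative supermartingale that starts at $1$ ever reaches $1/\delta$ with probability at most $\delta$.*
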